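# Near-optimal control of storage for arbitrarily many independent services

Claude

*Autonomous unpublished manuscript*

**Abstract.** A store of capacity $E$ and rate limit $P$ provides several services, such as arbitrage and buffering against different sources of shocks. We suppose that the services are independent, that they have random and time-varying convex costs, and that the initial level of the store may be chosen. Suppose also that each random service has finite memory, and can move at most $P/N$ in one period and $E/N$ within its memory. A deterministic arbitrage problem bounds the value of the store, even under perfect foresight. We show that a causal control attains a fraction $1-O(\sqrt{\log N/N})$ of this bound, and at least an absolute constant fraction for every $N\ge1$. The guarantee does not depend on the number of services, the time horizon or the prices, and its rate is optimal up to the logarithm. The underlying construction also admits services of infinite memory whose cumulative requests vary by at most $E/N$. When each service, run alone, keeps a constant mean level, and there is no joint rate constraint, an explicit rule earns at least half the sum of the stand-alone profits. This constant is sharp.

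## 1 Introduction

A store is expensive, and can rarely pay for itself by doing one thing. It may trade on price differences, cover the failure of generators, and absorb the forecast errors of several wind farms. All these services draw on the same capacity and power. Each also brings its own state variables, so that the joint dynamic programme grows exponentially with their number.

Cruise and Zachary [1] consider two services, arbitrage and buffering, in a time-heterogeneous environment. They replace the stochastic problem by a deterministic one, of the kind solved in [2], with a penalty term which in general has to be approximated. They suggest that this approach should extend to facilities providing multiple services, but give no bound on the error of the approximation. In the present paper we ask when a deterministic problem provably determines the value of a store with many uses, and how much of that value is lost through conflict between them.

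The joint provision of services has mostly been studied numerically; see [3, 4], and [5, 6] for the sharing of a store between users. Deulkar et al [7] show that, for independent Markovian users, the large-deviations decay rate of the loss-of-load probability of a pooled battery is no worse than that of the worst user alone. The idea that the capacity required need not grow with the number of users is thus present in their work. Their result concerns a stationary system in the limit of large capacity, and involves no prices.

The closest guarantees on profit are prophet inequalities. For a stock of $N$ units and independent requests, a fraction $1-O(\sqrt{\log N/N})$ was obtained by Hajiaghayi et al [8], and $1-O(1/\sqrt N)$ by Alaei [9]. Alaei's method serves every request with the same conditional probability. We borrow this device, which is now known as online contention resolution [10]. Buying as well as selling is treated in [11, 12], where factors of $2$ and $3$ are obtained for prices which are independent over time. A two-sided form of contention resolution, again for mutually independent requests, is studied in [13]. For reusable resources, where each request is followed by a return, see [14]. The relaxation of a joint constraint to its expectation is standard for weakly coupled dynamic programmes [15].

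In our setting the requests are not independent. A service may make arbitrarily many deposits and withdrawals, with arbitrary dependence within its memory. With $k$ services, each of size $E/N$, even the predictable fluctuations of the total request may be of order $\sqrt k\,E/N$, which for large $k$ far exceeds the capacity. Nor is it enough to serve most of the requested volume. Profit is a difference between sales and purchases, and a small curtailment at the wrong times may remove all of it.

Our main technical result is Theorem 3. It concerns independent services whose plans are individually small, and whose *mean* total trajectory is feasible for the store. It gives a control which always respects the capacity and rate constraints, and which serves every request, in conditional mean, in exactly the same proportion $1-O(\sqrt{\log N/N})$. For small services of finite memory it follows (Theorem 8) that the optimal stochastic value lies within this factor of that of a deterministic arbitrage problem. To our knowledge no multiplicative guarantee of this kind, uniform in the number of services and allowing such dependence over time, has been published.

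Section 2 gives the model. Section 3 treats services of constant mean level, for which there is a sharp and distribution-free result. Section 4 constructs the general control and Section 5 analyses it. Section 6 applies this to the optimal control problem, and Section 7 gives examples showing the limits of the results.

## 2 Problem formulation

Time is divided into periods $t=1,\dots,T$. The store has capacity $E$ and rate limit $P$, where $0<P\le E$. The choice $P=E$ means that there is no joint rate constraint. If service $j\in\{1,\dots,k\}$ adds $y^j_t$ (positive or negative) to the store in period $t$, then the level must satisfy
$$
S_t=S_{t-1}+\sum_j y^j_t,\qquad 0\le S_t\le E,\qquad |S_t-S_{t-1}|\le P. \tag{1}
$$

The information of service $j$ is a filtration $(\mathcal F^j_t)$. These filtrations are independent, and we work on the corresponding product space. A *control* is a deterministic choice of $S_0\in[0,E]$, together with flows $y^j_t$ which satisfy (1) and are adapted to $\mathcal F_t=\bigvee_j\mathcal F^j_t$.

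Each service has a *memory* $\tau_j\in\{1,2,\dots,\infty\}$.

- If $\tau_j<\infty$, its filtration is generated by independent innovations $\zeta^j_1,\zeta^j_2,\dots$, whose laws may vary with time. We write $\mathcal H^j_t=\sigma(\zeta^j_u:t-\tau_j<u\le t)$.
- If $\tau_j=\infty$, nothing is assumed about its filtration, and $\mathcal H^j_t=\mathcal F^j_t$.

Finite memory covers, for example, moving-average forecast errors, and shocks which arrive independently and persist for a bounded time.

The cost of a flow $y$ for service $j$ in period $t$ is $C^j_t(y)$, where $C^j_t$ is an $\mathcal H^j_t$-measurable convex function with $C^j_t(0)=0$. It is continuous on a compact interval, its *domain*, and is $+\infty$ elsewhere. We assume that the supremum of $|C^j_t|$ over the domain is integrable. The expected profit of the service is
$$
J_j(y^j)=-\mathbb E\sum_t C^j_t(y^j_t).
$$
As in [1], such functions represent market impact, round-trip inefficiency and the rate limit of the individual service. A shock which calls for $\xi$ units, with a penalty $b$ for each unit unserved, corresponds to $C^j_t(y)=by$ on $[-\xi,0]$.

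A *plan* for service $j$ is a sequence of $\mathcal H^j_t$-measurable *requests* $x^j_t$, each in the domain of $C^j_t$. A control *delivers a fraction $\alpha$* of the plans $x^1,\dots,x^k$ if, for all $j$ and $t$,
$$
y^j_t=\theta^j_tx^j_t,\qquad 0\le\theta^j_t\le1,\qquad \mathbb E[\theta^j_t\mid\mathcal H^j_t]=\alpha. \tag{2}
$$

**Proposition 1.** *If (2) holds, then $J_j(y^j)\ge\alpha J_j(x^j)$ for every $j$.*

*Proof.* Convexity and $C^j_t(0)=0$ give $C^j_t(y^j_t)\le\theta^j_tC^j_t(x^j_t)$. Since $C^j_t(x^j_t)$ is $\mathcal H^j_t$-measurable, the right side has expectation $\alpha\,\mathbb EC^j_t(x^j_t)$. ∎

*Remark 1.* Profit is measured relative to having no store, so our guarantees concern the value of the store and not the residual cost of unserved energy. Convexity excludes fixed penalties for loss of load. The freedom to choose $S_0$ plays the role of the initial capital in [12].

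## 3 Services of constant mean level

Suppose that each service has been planned as though it had the whole store to itself. Suppose also that its mean level is constant, as is the case for a control in steady state in a stationary environment.

**Theorem 2.** *Let $P=E$. Suppose that $x^j_t=s^j_t-s^j_{t-1}$, where $s^j$ is adapted to $(\mathcal F^j_t)$, takes values in $[0,E]$, and has constant mean. Then, for any $k$, there is a control which delivers one half of the plans, and so earns at least $\frac12\sum_jJ_j(x^j)$. It uses only the observed paths $s^j$, and no knowledge of distributions or costs.*

*Proof.* Take $E=1$. Let $u_1,\dots,u_k$ be uniform on $[0,1]$, independent of each other and of everything else. Associate with service $j$ the bit $\mathbf 1\{s^j_t>u_j\}$. Divide each period into $k$ slots, and update the bit of service $j$ in the $j$th of these. Write $b^j_n$ for its value after slot $n$. The processes $b^j$ are independent, each has constant mean, and at most one switches in any slot.

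Let $\sigma^j_n$ be the last slot, up to $n$, in which a bit *other than* $b^j$ switched, or $0$ if there is none. Define
$$
Z^j_n=b^j_n-b^j_{\sigma^j_n},\qquad Z_n=\sum_jZ^j_n .
$$
Only the service which switched most recently can have $Z^j_n\ne0$. Hence $Z_n$, and every partial sum of its terms, lies in $\{-1,0,1\}$. The slot $\sigma^j_n$ is determined by the other bits, and $b^j$ has constant mean. Thus $Z^j_n$ has mean zero given the entire histories and thresholds of all the other services.

Suppose that $b^j$ changes by $d=\pm1$ in slot $n$. Then $Z^j$ changes by $d$ and every other $Z^i$ becomes zero. Therefore
$$
\tfrac12(Z_n-Z_{n-1})=\vartheta d,\qquad\text{where}\quad \vartheta=\tfrac12\Big(1-d\sum_{i\ne j}Z^i_{n-1}\Big).
$$
By the preceding paragraph $\vartheta\in[0,1]$, and $\vartheta d$ has mean $d/2$ given $\mathcal F^j_T$ and $u_j$. These statements remain true when $d=0$.

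Let $y^j_t$ be the average of $\vartheta d$ over $u_1,\dots,u_k$, for the $j$th slot of period $t$. The corresponding average of $d$ is $x^j_t$, and $d$ is either zero or has the sign of $x^j_t$. Hence (2) holds with $\alpha=1/2$. With $S_0=1/2$, the level is the average of $(1+Z_n)/2$, and so lies in $[0,1]$. ∎

For two services, one half is obtained simply by dividing the store in two, and Example 1 shows that no more can be guaranteed. In this setting, therefore, the worst conflict between any number of services is no greater than that between two.

## 4 Delivery of plans which are feasible in the mean

We now allow time-heterogeneity and a joint rate constraint. Write $m_t=\sum_j\mathbb Ex^j_t$.

**Theorem 3.** *There are absolute constants $c_0,C_0>0$, and for each $N\ge1$ a number*
$$
\alpha(N)\ge\max\Big\{c_0,\ 1-C_0\sqrt{\log(2N)/N}\Big\}, \tag{3}
$$
*with the following property. Suppose that the plans $x^1,\dots,x^k$ satisfy:*

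1. *$|x^j_t|\le P/N$ for all $j$ and $t$;*
2. *$\big|\sum_{t\in I}x^j_t\big|\le E/N$ for every $j$ and every interval $I$ of at most $\tau_j$ periods;*
3. *for some $s_0\in[0,E]$, the deterministic trajectory $s_t=s_0+m_1+\dots+m_t$ lies in $[0,E]$, and $|m_t|\le P$ for all $t$.*

*Then there is a control which delivers a fraction $\alpha(N)$ of the plans.*

The proof occupies this section and the next. When opposing flows are large we cancel most of them directly. The remaining flows pass through many small auxiliary stores, or *cells*, which are periodically merged with the main store. The cells are started fuller when the main store is too full, and this provides a restoring force.

### 4.1 Preliminaries

It is enough to treat $N\ge N_0$, for an absolute constant $N_0$. For smaller $N$ we multiply all requests by $1/N_0$ and obtain the fraction $\alpha(N_0)/N_0$. The inequalities below are asserted for sufficiently large $N_0$.

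Choose units so that $E=N$. We may also suppose that $P\le1$. To arrange this, divide each period into equal subperiods, share its requests and rate limit equally between them, and make its information available in the first of them. Set
$$
\varepsilon=K\sqrt{\frac{\log N}{N}},\quad \beta=1-2\varepsilon,\quad \gamma=\frac{\varepsilon}{24},\quad \Lambda=\varepsilon N,\quad B=80\Lambda,\quad \delta=N^{-10},\quad p=\frac PN,
$$
where $K$ is an absolute constant, chosen below and before $N_0$.

Multiply all requests by $1-1200\varepsilon$, and replace $s_0$ by $600\Lambda+(1-1200\varepsilon)s_0$. Keeping the same notation, we then have $|m_t|\le(1-25\varepsilon)P$, and
$$
\mu_t:=s_0+\beta(m_1+\dots+m_t)\in[600\Lambda,\ N-600\Lambda]. \tag{4}
$$
We take $S_0=s_0$ and deliver a fraction $\beta$ of these reduced plans. This gives $\alpha(N)=(1-1200\varepsilon)\beta$, and hence (3).

Cut the plan of service $j$ into *pieces*, corresponding to consecutive blocks of $\tau_j$ original periods. For a piece $\pi$, let $\mathcal G_\pi$ be generated by the innovations of that service in its block and the preceding block. If $\tau_j=\infty$ there is one piece, and $\mathcal G_\pi=\mathcal F^j_T$. In either case $\mathcal H^j_t\subseteq\mathcal G_\pi$ throughout the block, and the cumulative request of the piece varies by at most $1$.

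Write $\mathbb E_\pi$ and $\mathbb P_\pi$ for conditioning on $\mathcal G_\pi$. This amounts to integrating out independent coordinates, and so preserves $\mathcal F_t$-measurability.

**Lemma 4.** *For each piece $\pi$ let $Y_\pi$ be $\mathcal G_\pi$-measurable, with $|Y_\pi|\le b$ and $\sum_\pi\mathbb E|Y_\pi|\le v$. Let $\mathcal G$ be generated by at most two of the $\mathcal G_\pi$. Then, for an absolute constant $c>0$ and all $y>0$,*
$$
\mathbb P\Big(\Big|\sum_\pi(Y_\pi-\mathbb EY_\pi)\Big|>y\ \Big|\ \mathcal G\Big)\le4\exp\Big(-c\min\Big\{\frac{y^2}{bv},\frac yb\Big\}\Big). \tag{5}
$$

*Proof.* At most six pieces are affected by the conditioning, and they contribute at most $12b$. The others divide, by the parity of their blocks, into two families of independent variables. Each family has total variance at most $bv$. For $y>24b$, apply Bernstein's inequality to each family at the level $y/4$. For $y\le24b$ the bound is trivial if $c$ is small. ∎

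At each use of (5) we record the triple $(b,v,y)$. In every case the minimum in the exponent is at least a fixed multiple, not depending on $K$, of $\varepsilon^2N=K^2\log N$. We choose $K$ so that the right side of (5) is always at most $\delta/3$.

### 4.2 Cancellation of opposing flows

In a given period $t$, let $G^\pm=\sum_j\mathbb E(x^j_t)^\pm$. If $\min(G^+,G^-)\ge2P$, set
$$
G=\min(G^+,G^-)-P,\qquad w^j=\frac G{G^+}(x^j_t)^+-\frac G{G^-}(x^j_t)^- .
$$
Otherwise set $w^j=0$. The parts $w^j$ can be served without using the store.

**Lemma 5.** *There are flows, depending only on $(w^1,\dots,w^k)$ and summing to zero, such that the $j$th lies between $0$ and $w^j$ and has mean $\beta w^j$ given $\mathcal F^j_T$.*

*Proof.* We may suppose that $G$ is defined, so that $G\ge Np$. Put $u_i=\mathbb E(w^i)^+$ and $d_j=\mathbb E(w^j)^-$. Each of these is at most $p$, and each family sums to $G$. Let $\kappa=1/((1-2/N)G)$. We claim that there are $q_{ij}\in[0,\kappa]$, with $q_{ii}=0$, such that
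$$
\sum_jq_{ij}u_id_j=u_i,\qquad\sum_iq_{ij}u_id_j=d_j .
$$
By the max-flow min-cut theorem it is enough that, for all index sets $I,J$,
$$
\kappa\Big(u(I)d(J)-\sum_{i\in I\cap J}u_id_i\Big)\ge u(I)+d(J)-G,
$$
where $u(I)=\sum_{i\in I}u_i$ and similarly for $d(J)$. If the right side is positive, then $\max(u(I),d(J))>G/2$. The subtracted sum is then at most $p\min(u(I),d(J))\le(2/N)u(I)d(J)$. So the left side is at least $u(I)d(J)/G$, which is at least $u(I)+d(J)-G$. This proves the claim.

Let $\Omega_{ij}$ be the event that both sums $\sum_{l\ne i,j}(w^l)^\pm$ are at most $(1+\varepsilon)G$. It is independent of services $i$ and $j$. By (5) with $(p,G,\varepsilon G)$, it has probability at least $1-\delta$. Pass from service $i$ to service $j$ the amount
$$
\beta q_{ij}(w^i)^+(w^j)^-\,\mathbf 1_{\Omega_{ij}}/\mathbb P(\Omega_{ij}).
$$
The resulting flows sum to zero and have the required conditional means. If service $i$ passes anything, then $\sum_l(w^l)^-\le(1+\varepsilon)G+p$. The fraction of $(w^i)^+$ which it passes is therefore at most
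$$
\frac{\beta(1+\varepsilon+1/N)}{(1-2/N)(1-\delta)}\le1 .
$$
The same argument applies to the services which receive. ∎

It remains to serve the *stored parts* $\hat x^j_t=x^j_t-w^j$. These have the signs of the requests, and $\sum_j\mathbb E\hat x^j_t=m_t$. Since $|G^+-G^-|\le P$, the quantity $h_t=\sum_j\mathbb E|\hat x^j_t|$ is at most $5P$. Call period $t$ *busy* if $h_t>P/2$, and *quiet* otherwise. In a quiet period $\hat x^j_t=x^j_t$.

### 4.3 Epochs and cells

We divide time into deterministic *epochs*. Within an epoch, the stored requests of each piece are spread over a continuum of *cells*, whose Lebesgue measure we call *width*.

- Let $Q_t$ be the sum of the requests of the piece over the quiet periods of the epoch up to $t$. For each $q\in\mathbb R$ there is a *quiet cell*, whose request at time $t$ is $d_t=\mathbf 1\{Q_t\ge q\}-\mathbf 1\{Q_{t-1}\ge q\}$.
- In each busy period $t$ there is a new set of *busy cells*, of width $|\hat x^j_t|$. Each makes the single request $d_t=\operatorname{sign}\hat x^j_t$.

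Thus $\hat x^j_t$ is the integral of $d_t$ over the cells of the piece, and every nonzero $d_t$ has the sign of $\hat x^j_t$. The cumulative request $\Delta_t$ of any cell lies in $\{-1,0,1\}$. From now on only nonzero $d_t$ count as requests. A cell is *open* from its first request until the end of the epoch.

An epoch ends at the first period in which the expected total width of open cells reaches $\Lambda$, and is then *complete*. The last epoch may be incomplete. Since $h_t\le5$, the expected width never exceeds $2\Lambda$. An epoch therefore contains at most $4\Lambda/P$ busy periods, in which the absolute requests of any one service total at most $4\varepsilon$. It follows that $Q$ varies by at most $1+4\varepsilon$, and that each piece opens a width of at most $1+8\varepsilon\le2$.

Define the *gate* $g_t$ to be $1$ if the total width open at time $t$ is at most $3\Lambda$ and, in addition,

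- $\sum_j|\hat x^j_t|\le P$, when $t$ is quiet;
- $\sum_j|\hat x^j_t|\le6P$ and $\big|\sum_j\hat x^j_t-m_t\big|\le\varepsilon P$, when $t$ is busy.

Otherwise set $g_t=0$. The gates depend only on the plans, and not on the control. By (5) with $(2,2\Lambda,\Lambda)$, $(p,P/2,P/2)$ and $(p,5P,\varepsilon P)$, for all pieces $\pi,\pi'$,
$$
\mathbb P(g_t=0\mid\mathcal G_\pi\vee\mathcal G_{\pi'})\le\delta. \tag{6}
$$

### 4.4 The control

Let $D_n$ be the value of $S-\mu$ at the start of epoch $n$, so that $D_1=0$. Every cell of that epoch is given the same initial *content* $z_n$, namely the point of $[0,12]$ nearest to $6+D_n/B$. Define
$$
\phi(z)=\min\{1-\varepsilon z/12,\ 12-z\},\qquad0\le z\le12 .
$$
This function takes values in $[0,1]$, vanishes at $12$, and has slopes in $[-1,-\varepsilon/12]$. On $[0,11]$ it is affine and at least $1-\varepsilon$.

A request $d$ at time $t$, from a cell of content $Z$, is served in the proportion
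$$
\theta=\begin{cases}g_t\,\lambda\,\phi(Z),&d=+1,\\ g_t\,\lambda\,\phi(12-Z),&d=-1,\end{cases} \tag{7}
$$
and the content becomes $Z+\theta d$. The level of the store changes by the integral of $\theta d$ over all cells.

There is one exception to (7), which applies in busy periods when $z_n\notin[5,7]$. If $g_t=1$ and $z_n>7$, we serve only withdrawals, in the largest common proportion $\theta\le1$ for which they total at most $P$. If $g_t=1$ and $z_n<5$, we serve only deposits, in the same way. If $g_t=0$ we serve no cell.

The *multiplier* $\lambda$ is chosen separately for each request of each cell. For a cell of the piece $\pi$, it is the $\mathcal G_\pi$-measurable solution of the linear equation
$$
\mathbb E_\pi\theta=\beta. \tag{8}
$$
This solution is also $\mathcal F_t$-measurable, so the rule is causal. Together with Lemma 5, equation (8) gives (2) with the fraction $\beta$, provided that the multipliers exist and lie in $[0,1]$. It remains to prove this and the constraints (1).

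## 5 Analysis of the control

We show by induction on $n$ that
$$
\mathbb P_\pi(|D_n|>B)\le N^{-5}\quad\text{almost surely, for every piece }\pi. \tag{$H_n$}
$$
Note that $|D_n|\le B$ exactly when $z_n\in[5,7]$. Write $\bar z_n$ for the point of $[5,7]$ nearest to $z_n$.

For a cell of the piece $\pi$, let $f_t(z)$ be the content at time $t$ which would result from the initial content $z$, using (7) with the same multipliers and with all gates equal to $1$. Put
$$
r_t(z)=f_t(z)-z-\beta\Delta_t .
$$
Both functions are $\mathcal G_\pi$-measurable.

**Lemma 6.** *Suppose that $(H_n)$ holds and that epoch $n$ starts at a level in $[0,N]$. Then its multipliers exist and lie in $[1-3\varepsilon,1]$, and (1) holds throughout it. Moreover, each open cell has*
$$
|\mathbb E_\pi r_t(\bar z_n)|\le N^{-4}, \tag{9}
$$
*and, for some $\mathcal G_\pi$-measurable $a_t\in[\gamma,1]$,*
$$
r_t(z)=r_t(6)-a_t(z-6)\quad(5\le z\le7),\qquad|r_t(6)|\le2a_t. \tag{10}
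$$

*Proof.* Fix a cell and use induction on its requests. Suppose that its multipliers up to time $t$ lie in $[1-3\varepsilon,1]$.

With the gate equal to $1$, each update (7) maps $[0,12]$ to itself and has slopes in $[0,1-\gamma]$. A closed gate alters the result by at most $1$. For an initial content $z\in[5,7]$, the true content therefore differs from $f_t(z)$ by at most
$$
e_t=\sum_{i=1}^l(1-\gamma)^{l-i}(1-g_{t_i}),
$$
where $t_1<\dots<t_l$ are the request times so far. These times are $\mathcal G_\pi$-measurable. Hence (6) gives, for every piece $\pi'$,
$$
\mathbb E[e_t\mid\mathcal G_\pi\vee\mathcal G_{\pi'}]\le\delta/\gamma. \tag{11}
$$

Let $Z_t$ be the actual content. By (8), $\mathbb E_\pi[Z_t-z_n-\beta\Delta_t]=0$. The quantity in brackets differs from $r_t(\bar z_n)$ by at most $e_t$ when $z_n\in[5,7]$, and by at most $24$ otherwise. Since $\delta/\gamma+24N^{-5}\le N^{-4}$, this proves (9).

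The function $r_t$ has slopes in $[-1,0]$. So (9) gives $|r_t|\le2+N^{-4}$ on $[5,7]$, and hence
$$
f_t([5,7])\subseteq[3/2,\ 21/2]. \tag{12}
$$
Consider the next request of the cell. By $(H_n)$, (6), (11) and Markov's inequality, the following hold together with $\mathbb P_\pi$-probability at least $1-N^{-4}$: $z_n\in[5,7]$, $e_t\le1/2$, and the gate for this request is $1$. On this event $Z_t\in[1,11]$, so that $\theta\ge\lambda(1-\varepsilon)$.

The coefficient of $\lambda$ in (8) therefore lies between $(1-\varepsilon)(1-N^{-4})\ge\beta$ and $1$. The exceptional rule contributes between $0$ and $N^{-5}$ to the left side of (8). Thus the new multiplier lies in $[1-3\varepsilon,1]$, which completes the induction.

By (12), the ungated trajectories started in $[5,7]$ remain where both updates are affine. So $f_t$ is affine on $[5,7]$, with slope at most $1-\gamma$ once the cell is open. Then (9) gives $|r_t(6)|\le a_t+N^{-4}\le2a_t$. This proves (10).

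We next check the rate constraint. If $g_t=0$ the level does not change. If $g_t=1$, the constraint is immediate in a quiet period and under the exceptional rule. In any other busy period every $\theta$ lies in $[1-4\varepsilon,1]$. The absolute net flow is then at most $|m_t|+\varepsilon P+24\varepsilon P\le P$.

Finally, the cells whose contents change during the epoch have total width at most $3\Lambda$. If $S$ is the level at its start, the level thus remains in
$$
[\,S-3\Lambda z_n,\ S+3\Lambda(12-z_n)\,]. \tag{13}
$$
If $z_n=12$, the upper end of this interval is $S\le N$. Otherwise $D_n<6B$, and the upper end is at most $\mu+516\Lambda\le N$, by (4). The lower end is treated in the same way. ∎

Let $X_n$ be the sum of all stored requests in epoch $n$. Over that epoch $\mu$ changes by $\beta\,\mathbb EX_n$, and $|X_n|$ is at most the total open width. Hence (13) gives
$$
|D_{n+1}-D_n|\le38\Lambda. \tag{14}
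$$

By (10), each cell pulls its content towards a centre, which may depend on the history of its service. The next lemma shows that these centres cannot be collectively biased, so that the net pull is towards $\mu$.

**Lemma 7.** *Suppose that $(H_1),\dots,(H_n)$ hold and that epoch $n$ is complete. There is an event $\Gamma_n$, with $\mathbb P_\pi(\Gamma_n^c)\le73N\delta$ for every $\pi$, on which*
$$
D_{n+1}-D_n-\beta(X_n-\mathbb EX_n)\ \begin{cases}\le-\gamma\Lambda/5&\text{if }D_n\ge B/2,\\ \ge\gamma\Lambda/5&\text{if }D_n\le-B/2.\end{cases} \tag{15}
$$

*Proof.* Let $\Phi(z)$ be the change in level over the epoch which would result if $z_n$ were replaced by $z$, with the gates and multipliers unchanged. This function is nonincreasing on $[0,12]$. Indeed, the final content of a quiet cell is a $1$-Lipschitz function of $z$. The net flow in a busy period is nonincreasing for $z\in[5,7]$, and the exceptional rule gives the least admissible flow for $z>7$ and the greatest for $z<5$.

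Let $A$, $R$ and $\mathcal E$ be the integrals of $a_t$, $r_t(6)$ and $e_t$ over all open cells at the end of the epoch. The integral of $\Delta_t$ is $X_n$. By (10),
$$
\big|\Phi(z)-\beta X_n-R+A(z-6)\big|\le\mathcal E,\qquad5\le z\le7. \tag{16}
$$
Since the epoch is complete, $\bar A:=\mathbb EA\ge\gamma\Lambda=K^2\log N/24$. Each piece contributes between $0$ and $2$ to $A$. Dividing the pieces by parity, as in Lemma 4, gives $\operatorname{Var}A\le4\bar A$.

We now bound $\mathbb ER$. The set of open cells of a piece $\pi$ is $\mathcal G_\pi$-measurable, so we may integrate (9) to obtain
$$
\big|\mathbb E[R-A(\bar z_n-6)]\big|\le2\Lambda N^{-4}.
$$
Equation (8) in the earlier epochs gives $\mathbb ED_n=0$. Also $|D_n|\le N$, and $\bar z_n-6$ is $D_n/B$ truncated to $[-1,1]$. Hence $(H_n)$ gives $|\mathbb E(\bar z_n-6)|\le N^{-4}$. It follows that
$$
|\mathbb ER|\le\mathbb E|A-\bar A|+(\bar A+2\Lambda)N^{-4}\le2\sqrt{\bar A}+4\Lambda N^{-4}\le\bar A/10 .
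$$

Let $\Gamma_n$ be the event that $|A-\bar A|\le\bar A/10$, $|R-\mathbb ER|\le\bar A/10$ and $\mathcal E\le1$. The first two conditions are covered by (5) with $(4,2\bar A,\bar A/10)$, using the last inequality of (10). For the third, the $\mathbb E_\pi$-expected open width is at most $2\Lambda+6\le3\Lambda$. So (11) gives $\mathbb E_\pi\mathcal E\le3\Lambda\delta/\gamma=72N\delta$. This proves the probability bound.

On $\Gamma_n$, if $D_n\ge B/2$, then $z_n\ge13/2$. Monotonicity and (16) give
$$
\Phi(z_n)-\beta X_n\le R-\tfrac12A+1\le\tfrac15\bar A-\tfrac9{20}\bar A+1\le-\tfrac15\gamma\Lambda .
$$
Since $D_{n+1}-D_n=\Phi(z_n)-\beta\,\mathbb EX_n$, this is the first case of (15). The second follows by comparison with $z=11/2$. ∎

*Proof of Theorem 3.* By Lemma 6 it is enough to prove $(H_n)$ for every epoch. The case $n=1$ is trivial. Suppose that $(H_1),\dots,(H_n)$ hold and that there is a further epoch. Put $L=\min(n,\lceil N\rceil)$.

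For $1\le l\le L$, consider the last $l$ of the first $n$ epochs. Cancellation occurs only in busy periods. The stored requests of any one piece over these epochs therefore have a sum of absolute value at most $1+4\varepsilon l$. The expectations of these absolute values total at most $2\Lambda l$. Apply (5) with
$$
(b,v,y)=\big(1+4\varepsilon l,\ \ 2\Lambda l,\ \ \Lambda+\gamma\Lambda l/10\big).
$$
Here $y\ge\Lambda b/960$ and $b/l\ge4\varepsilon$, so the minimum in (5) is again at least a fixed multiple of $\varepsilon\Lambda=\varepsilon^2N$. Thus, with $\mathbb P_\pi$-probability at least $1-\delta$,
$$
\Big|\sum_{i=n-l+1}^n(X_i-\mathbb EX_i)\Big|\le\Lambda+\gamma\Lambda l/10. \tag{17}
$$
Outside an event of $\mathbb P_\pi$-probability at most $74N\lceil N\rceil\delta\le N^{-5}$, inequality (17) holds for all $l\le L$, and $\Gamma_{n-L+1},\dots,\Gamma_n$ all occur. We show that then $|D_{n+1}|\le B$.

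Let $l\in\{0,\dots,L\}$ be maximal such that $D_i>B/2$ for all $n-l<i\le n$. Summing (15) and using (17) gives
$$
D_{n+1}\le D_{n-l+1}+\Lambda-\gamma\Lambda l/10 .
$$
If $l<L$, then $D_{n-l}\le B/2$, and (14) gives $D_{n+1}\le B/2+39\Lambda\le B$. If $l=L$, then $l\ne n$ because $D_1=0$, and so $l\ge N$. Since $D_{n-l+1}\le N$ and $\gamma\Lambda\ge10$, we then have $D_{n+1}\le\Lambda\le B$.

The proof that $D_{n+1}\ge-B$ is symmetric. This establishes $(H_{n+1})$, and the theorem. ∎

*Remark 2.* The constants obtained are large. The multipliers are defined through conditional expectations, and we make no claim about the cost of computing them.

## 6 The optimal control problem

Let $V$ be the supremum of $\sum_jJ_j(y^j)$ over all controls. Let $V^{\mathrm{pf}}$ be the same supremum under perfect foresight, that is, when $S_0$ and the flows may depend on all of $\mathcal F_T$.

For each period define the deterministic convex function
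$$
\bar C_t(m)=\inf\Big\{\sum_j\mathbb EC^j_t(x^j):\ x^j\text{ is }\mathcal H^j_t\text{-measurable},\ \sum_j\mathbb Ex^j=m\Big\}.
$$
It involves only the cost functions of that period. Consider the following problem.

> $\bar{\mathbf P}$: choose $s_0,\dots,s_T\in[0,E]$, with $|s_t-s_{t-1}|\le P$, so as to maximise $-\sum_t\bar C_t(s_t-s_{t-1})$.

This is the deterministic arbitrage problem of [2], with free initial and final levels. Denote its value by $\bar V$.

**Theorem 8.** *Let $N\ge1$. Suppose that each service either has deterministic costs, or has finite memory $\tau_j$ and cost functions with domains in $[-p_j,p_j]$, where*
$$
p_j\le P/N,\qquad p_j\tau_j\le E/N .
$$
*Then, with $\alpha(N)$ as in Theorem 3, and for any number of services and any horizon,*
$$
\alpha(N)\,\bar V\le V\le V^{\mathrm{pf}}\le\bar V .
$$

*Proof.* Take any flows $y^j_t$ of finite cost which satisfy (1), possibly using foresight. Put $x^j_t=\mathbb E[y^j_t\mid\mathcal H^j_t]$ and $s_t=\mathbb ES_t$. Then $s$ is feasible for $\bar{\mathbf P}$. By Jensen's inequality,
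$$
\sum_j\mathbb EC^j_t(y^j_t)\ge\sum_j\mathbb EC^j_t(x^j_t)\ge\bar C_t(s_t-s_{t-1}).
$$
Hence $V\le V^{\mathrm{pf}}\le\bar V$.

For the lower bound, replace each deterministic service, with costs $C_t(x)$, by $n$ services with costs $C_t(nx)/n$ and memory $1$. By convexity this changes neither $V$ nor $\bar V$. For large $n$ the new services satisfy the size conditions.

Given $\eta>0$, choose a nearly optimal trajectory for $\bar{\mathbf P}$, and nearly optimal requests in the definition of each $\bar C_t(s_t-s_{t-1})$. We may do this so that the resulting plans have $\sum_jJ_j(x^j)\ge\bar V-\eta$. They satisfy the three conditions of Theorem 3. Proposition 1 gives $V\ge\alpha(N)(\bar V-\eta)$, and $\eta$ is arbitrary. ∎

*Remark 3.* Suppose that $\bar{\mathbf P}$ is solved with Lagrange multipliers $\nu_t$ as in [1, 2], so that $s_t-s_{t-1}$ minimises $\bar C_t(m)-\nu_tm$. Requests attaining $\bar C_t(s_t-s_{t-1})$ then minimise $C^j_t(x)-\nu_tx$ separately for each $j$. The plans are thus coordinated by one deterministic price for stored energy.

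*Remark 4.* For services of infinite memory, Theorem 3 gives a comparison with stand-alone operation. Take the plans of Theorem 2, and suppose that each respects a rate limit $P<E$. Then $m_t=0$, and Theorem 3 applies with $N=1$. A single store therefore earns at least a fixed fraction of the combined profit of $k$ copies of itself, even when its power as well as its capacity is shared.

## 7 Examples

**Example 1: the constant in Theorem 2.** Let $E=P=1$. Consider two services which repeat every $n\ge4$ periods, with independent and uniformly distributed phases. Once in each cycle, the first offers to deposit up to one unit, and in the next period to withdraw up to one unit. The second makes the same offers in the opposite order. Every unit moved earns a reward of $1$.

Run alone, each service earns $2$ per cycle and has constant mean level. The two pairs of offers overlap with probability $3/n$. Otherwise the signs of the offers follow the repeated pattern $+,-,-,+$. Two successive offers of the same sign can together move only one unit. Apart from end effects, any control therefore earns in expectation at most $2(1+3/n)$ per cycle, against a stand-alone total of $4$. So the constant $1/2$ cannot be improved for any $k\ge2$, even with perfect foresight.

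**Example 2: the rate in Theorems 3 and 8.** This is the usual example for a stock of $N$ units. Let $E=P=N$ be an integer, and let $T=2N$. In each period, independently and with probability $1/2$, there is a demand for one unit, at a reward of $1$ per unit. Then $\bar V=N$.

If $Y$ is the number of demands, no control delivers more than $\min(Y,N)$. Hence
$$
V\le N-\mathbb E(Y-N)^+=N-\frac N2\binom{2N}N4^{-N}\le\Big(1-\frac1{4\sqrt N}\Big)\bar V .
$$
The loss in (3) is therefore of the optimal order, up to a factor of $\sqrt{\log N}$.

**Example 3: independence and memory.** Let $P=E$, and let $\xi$ be a fair random sign. Suppose that $k$ services all request $\xi E/N$ in the same period. The mean trajectory is constant, but no control delivers a fraction greater than $N/k$. The same is true of a single service which requests $\xi E/N$ in each of $k$ successive periods. Thus neither the independence of the services nor condition 2 of Theorem 3 can simply be dropped.

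We do not know whether the logarithm in (3) is necessary, or what is the best constant for $N=1$ in a time-heterogeneous environment.
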